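\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\kp}[1]{\chi_{#1}^{\mathrm{prop}}}
\newcommand{\ke}[1]{\chi_{#1}^{\mathrm{ef}}}
\newcommand{\one}{\mathbf 1}

\title{The Knife Complexity of Equal-Length Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In equal-length cake cutting, each of $n$ agents receives a share of length exactly $1/n$.
Kawase, Roy, and Sanpui showed that finitely many Robertson--Webb queries cannot always produce a proportional allocation of this kind, and that two-knife queries remove the obstacle.
We ask how many two-knife queries a deterministic protocol needs in their model when any finite number of Robertson--Webb queries is free.
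For proportionality, the answer is exactly $n-1$.
For envy-freeness, it is $5n/2\pm O(\log n)$.
Our proportional protocol makes $O(n^2)$ Robertson--Webb queries and at most $2n-2$ cuts.
It is therefore optimal in knife queries and in cuts at once, and it answers a question of Kawase, Roy, and Sanpui.
Our envy-free protocol terminates on every nonatomic profile, but we do not bound its Robertson--Webb queries or its cuts.
\end{abstract}

\section{Introduction}

Cake-cutting procedures are traditionally either discrete or continuous.
A discrete procedure asks agents to evaluate and mark pieces.
A continuous one moves knives across the cake until someone calls a stop.
Some fairness guarantees cannot be reached by any finite discrete procedure \cite{RW,Stromquist}, so a continuous motion can supply something that discrete queries cannot.

Equal-length cake cutting is an example.
Here the $n$ shares must all have length $1/n$, as when each agent is owed the same amount of time.
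Kawase, Roy, and Sanpui~\cite{KRS} proved that a proportional allocation with equal lengths always exists with $2n-2$ cuts, and that this number is optimal.
They also proved that no finite deterministic Robertson--Webb protocol always finds such an allocation, with any number of cuts.
They then added two-knife queries to the model and obtained a protocol for every $n$.

We ask how much continuous motion the problem requires.
We allow any finite number of discrete queries and any number of cuts, and count only the two-knife queries.
We call the optimal worst-case count the \emph{knife complexity}.
Without the length constraint, this quantity is zero for both proportionality and envy-freeness \cite{BT}.
With the constraint, we show that both quantities are linear in $n$, and that their ratio tends to $5/2$.

\subsection{Our Results}

Let $\kp n$ and $\ke n$ denote the knife complexities of equal-length proportionality and envy-freeness.
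All results concern deterministic protocols in the model of \cite{KRS} and nonatomic additive valuations.

For proportionality, we prove that $\kp n=n-1$ for every $n\ge1$ (Theorem~\ref{thm:prop}).
The protocol uses $O(n^2)$ Robertson--Webb queries and at most $2n-2$ cuts.
For general $n$, the protocol of \cite{KRS} uses $O(n^2)$ two-knife queries, $O(n^5)$ Robertson--Webb queries, and $O(n\log n)$ cuts.
That paper attains $n-1$ two-knife queries and $2n-2$ cuts when $n$ is a power of two, and asks whether a protocol can attain $2n-2$ cuts for every $n$.
Our protocol does so, and thereby also gives a proof of their existence theorem that avoids necklace splitting.
Its discrete version achieves proportionality up to $\varepsilon$ in polynomial time, with $2n-2$ cuts and $O(n^3\log(1/\varepsilon))$ queries (Corollary~\ref{cor:approx}).

Our main result concerns envy-freeness.
For every $n\ge4$, we prove
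\[
  \tfrac52 n-3\log_2 n-1\ \le\ \ke n\ \le\ \tfrac52 n+\log_2 n
\]
and also $\ke n\ge 2n-3$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
To our knowledge, no exact protocol for equal-length envy-freeness with arbitrary $n$ was previously known in this model.

The constant arises in both proofs from the sum $n+n+(n/4+n/8+\cdots)$.
In the worst case, a knife query creates only one exact tie.
A protocol needs about $n$ ties as long as the agents appear identical.
If they turn out at the last moment to form two slightly different camps, none of these ties can be reused, and about $n$ more are needed.
A camp can then break in half at the last moment again, but from now on only one of its halves has to start over.

\subsection{Related Work}

The closest work is \cite{KRS}, from which we take the problem and the query model.
Its impossibility theorem gives $\kp2\ge1$.
Its two approximation protocols use either $O(n^2/\varepsilon)$ queries, $2n-2$ cuts, and possibly exponential time, or $O(n^3/\varepsilon)$ queries, $O(n^2/\varepsilon)$ cuts, and polynomial time.
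Its results on envy-freeness are existential and improve a cut bound of Barman, Ebadian, Latifian, and Shah~\cite{BELS}.

Br\^anzei and Nisan~\cite{BN} formalize moving-knife steps and simulate them approximately by bisection, an idea we use in Corollary~\ref{cor:approx}.
Their lower bounds count discrete queries.
Without a length constraint, envy-free allocations can be found with a bounded number of discrete queries \cite{AM}, and even with polynomially many \cite{Aziz}.
By \cite{KRS}, these results cannot extend to equal lengths.

Our proportional protocol combines two known operations.
One is the matching step of Kuhn's lone-divider method \cite{Kuhn,AS}, which also appears in \cite{KRS}.
The other is a sliding window, familiar from Austin's procedure \cite{Austin} and from necklaces with two colors (see, e.g., \cite{AG}), stopped at the first call as in \cite{DS}.
The new observation is that one of the two operations always applies.

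Our adversary chooses generic answers, following \cite{RW,KRS}.
We add convexity to control the knives, a dimension count, and a rule for revealing disagreements late.
Our envy-free protocol turns an observed disagreement into strict preferences and protects them by nearly exact division.
This idea comes from the finite protocols in \cite{BT,RW,Pikhurko}.
The additional difficulty here is that every exact tie has a price.

\section{Preliminaries}

The cake is $[0,1]$, and $\lambda$ is Lebesgue measure.
Agent $i\in\{1,\dots,n\}$ has a nonatomic Borel probability measure $v_i$.
A \emph{piece} is a finite union of intervals, and we disregard finite sets of points.
A \emph{bundle} is a piece of length $1/n$.
An \emph{allocation} is a partition $(C_1,\dots,C_n)$ of the cake into bundles, so all allocations in this paper have equal lengths.
Its \emph{cuts} are the points at which two bundles meet.
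It is \emph{proportional} if $v_i(C_i)\ge1/n$ for all $i$, and \emph{envy-free} if $v_i(C_i)\ge v_i(C_j)$ for all $i,j$.
For a step function $g$ and a measure $\mu$, we write $\mu(g)=\int g\,d\mu$.

The Robertson--Webb query $\textsc{Eval}_i(x)$ returns $v_i([0,x])$, and $\textsc{Cut}_i(\alpha)$ returns the least $x$ with $v_i([0,x])=\alpha$.
A \emph{window} of a piece $C$ is the intersection of $C$ with an interval.
We measure its position after concatenating the components of $C$ from left to right.
The following two-knife queries from \cite{KRS}, which we call \emph{knife queries}, move a window of a specified piece.
\begin{itemize}
\item \textsc{MoveLength} specifies initial and final windows of the same length $\ell>0$, thresholds for some of the agents, and an integer $k$.
It requires that fewer than $k$ thresholds are met by the value of the initial window, and at least $k$ by that of the final window.
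The window slides with constant length, and the query returns the first position at which at least $k$ thresholds are met.
\item $\textsc{MoveValue}_i$ specifies an initial window, a final position for one of its ends, and a length $\ell>0$.
Both ends move monotonically while agent $i$ keeps the value of the window constant.
The query requires that $\ell$ lies between the initial and final lengths, and it returns the first window of length $\ell$.
\end{itemize}
A query whose requirement fails returns nothing.

A protocol is deterministic, computes exactly with real numbers, and must stop after finitely many queries on every profile.
We define $\kp n$ as the least $q$ such that some protocol always returns a proportional allocation after at most $q$ knife queries.
We define $\ke n$ in the same way for envy-freeness.

Besides Hall's theorem, we use the following form of the Steinitz lemma.

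\begin{theorem}[Grinberg--Sevast'yanov~\cite{GS}]\label{thm:steinitz}
Fix a norm on $\mathbb R^n$.
Every finite family of vectors with norms at most $\delta$ and sum zero can be ordered so that all partial sums have norm at most $n\delta$.
\end{theorem}

\section{The Convex Adversary}\label{sec:adversary}

Both lower bounds use an adversary that concedes at most one exact equation per knife query.
A knife query reports a first stopping position, so it could reveal information about a continuum of windows.
We prevent this by using increasing value densities.

\subsection{Records and Answers}

A \emph{record} consists of a finite set of \emph{known} points containing $0$ and $1$, a partition of the agents into \emph{classes}, and a number $F_K(z)$ for each class $K$ and known point $z$.
We require that $F_K(0)=0$ and $F_K(1)=1$, and that the slopes of $F_K$ between consecutive known points increase strictly and lie in $(1/2,2)$.
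The conditions on the slopes are open.

A profile \emph{realizes} the record if, for every class $K$ and every $i\in K$, the function $z\mapsto v_i([0,z])$ is strictly convex and extends $F_K$.
A \emph{standard realization} uses, on each gap $[p,q]$ between known points, the chord of $F_K$ minus $\epsilon(z-p)(q-z)$.
Here a small $\epsilon>0$ may be chosen separately for each class and gap.
If all jumps of a step function $g$ are at known points, the record determines its value $v_K(g)$ to the members of $K$.

The adversary will insert Robertson--Webb queries of its own.
Number all queries in order.
The \emph{date} of a point is the query that made it known.
The date of a piece, an allocation, or a step function is the latest date among its endpoints, cuts, or jumps in $(0,1)$.
A \emph{tie} for agent $i$ is a nonzero rational-valued step function $g$, with jumps at known points, such that $\lambda(g)=v_i(g)=0$.

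\begin{lemma}\label{lem:adversary}
Start from a record in which only $0$ and $1$ are known.
The adversary can answer each query correctly for all realizations of the resulting record, while maintaining the following properties.
\begin{enumerate}
\item[(i)] A knife query creates either no known point or two. In the latter case, it is \emph{charged} to one class of the resulting record.
\item[(ii)] The date of a tie $g$ for agent $i$ is a knife query charged to a class containing $i$. The jumps of $g$ at the two points created by this query sum to zero.
\end{enumerate}
Having prepared an answer charged to a class $S$ with $|S|\ge2$, the adversary also has the option to \emph{split} $S$ into classes of sizes $\lceil |S|/2\rceil$ and $\lfloor |S|/2\rfloor$.
The first keeps the prepared values and is charged with the query.
The values of the second change only at a new point.
\end{lemma}

\begin{proof}
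Only countably many rational-valued step functions have jumps in a given finite set.
For an \textsc{Eval} query at a new point $x$, each $F_K(x)$ can be chosen in an open interval.
If $g$ jumps at $x$, the equation $v_K(g)=0$ excludes one choice.
Hence the adversary can avoid all new ties.
For a \textsc{Cut} query whose answer is not yet known, take the answer $x$ and all values at $x$ from a standard realization.
Then move $x$ slightly while keeping these values.
If $g$ jumps at $x$, the equation $\lambda(g)=0$ excludes one position, so again new ties can be avoided.

Now consider a knife query on $C$ with length $\ell$.
The adversary first inserts queries that make known the endpoints of $C$ and the initial and final positions of both knives.
The record then determines whether the requirement holds, and we may assume that it does.
With finitely many further evaluations, the adversary makes the set of known points of the concatenated copy of $C$ closed under the shifts by $\pm\ell$ that stay in the copy.
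Thus a window of length $\ell$ has either both ends known or neither.

In every realization, the value of such a window increases strictly as it moves to the right.
The answer to \textsc{MoveLength} is therefore the unique position at which
\begin{equation}\label{eq:stop}
\text{at least $k$ thresholds are met, and fewer than $k$ are strictly exceeded.}
\end{equation}
The same holds for $\textsc{MoveValue}_i$, with $k=1$ and with the preserved value as the only threshold.
If a known position satisfies \eqref{eq:stop}, return it.

Otherwise, the record determines two consecutive known positions between which the answer lies.
In this range, the ends $x<y$ of the window stay in two different gaps.
In a standard realization, the value of the window to a class decreases strictly with the parameter $\epsilon$ of that class on the gap containing $y$.
Choose these parameters one class at a time, avoiding finitely many values, so that agents of different classes never reach their thresholds at the same position in the range.
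At the resulting answer, the agents who are exactly at their thresholds belong to one class $S$.
Charge the query to $S$.

Condition \eqref{eq:stop} survives every small change of $x$, $y$, and the numbers $F_K(x),F_K(y)$ that preserves $y-x$ and $F_S(y)-F_S(x)$.
Let $g$ jump at $x$ or at $y$.
If the two jumps do not sum to zero, then $\lambda(g)$ is a nonconstant affine function of the permitted changes.
If they do, the same is true of $v_K(g)$ for every $K\ne S$.
Avoiding countably many hyperplanes gives (ii).

To split $S$, list first the agents whose thresholds are exceeded, then those exactly at their thresholds, and then all others.
By \eqref{eq:stop}, the $k$th agent in the list is exactly at her threshold, so she belongs to $S$.
At least $\lfloor |S|/2\rfloor$ other members of $S$ lie on the same side of her.
Form a new class from exactly this many of them.
Raise its value at $y$ slightly if they precede her, and lower it otherwise.
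This preserves \eqref{eq:stop}, and a generic amount leaves the new class without new ties.
\end{proof}

After each query of the protocol, the adversary also evaluates the next point in a fixed enumeration of $\mathbb Q\cap[0,1]$.
This forces the interaction to end.
Otherwise, the recorded values of each agent would extend from a dense set to an increasing, Lipschitz, strictly convex function, and the protocol would run forever on the resulting profile.
When the protocol stops, the adversary evaluates the cuts of its output.
The output must then be fair according to the record.

\subsection{Counting Ties}

All linear spans of ties are taken over $\mathbb Q$.

\begin{lemma}\label{lem:count}
At any time, the following statements hold.
\begin{enumerate}
\item[(a)] If a split separated two agents, every tie for both of them is dated before that split.
\item[(b)] The number of knife queries is at least the dimension of the span of all ties for all agents.
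\item[(c)] Suppose that every nonzero element of a space $V$ is a tie for agent $i$ with date in $[\tau,\tau']$. Then $[\tau,\tau']$ contains at least $\dim V$ knife queries.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:adversary}(ii).
Now take two ties with the same date $q$.
Both are ties for every member of the class charged with $q$, since these agents have the same values at all points known by then.
Subtracting a rational multiple of one from the other cancels both jumps of date $q$.
The result is zero or a tie of earlier date.
By induction, one tie of each occurring date suffices to span all ties.
This proves (b), and the same argument inside $V$ proves (c).
\end{proof}

The adversary also rules out obtaining envy-freeness through exact division.

\begin{corollary}
For $n\ge2$, no protocol in this model always returns an allocation with $v_i(C_j)=1/n$ for all $i,j$.
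\end{corollary}

\begin{proof}
Start the adversary with two classes.
Then $\one_{C_1}-\one_{C_2}$ would be a tie for both, contrary to Lemma~\ref{lem:adversary}(ii).
\end{proof}

\section{Exact Knife Complexity for Proportionality}

The lower bound follows directly from Section~\ref{sec:adversary}.

\begin{proposition}\label{prop:lower}
For every $n\ge1$, we have $\kp n\ge n-1$, even for identical valuations.
\end{proposition}

\begin{proof}
Run the adversary with one class and no splits.
In a proportional allocation, every bundle is then worth exactly $1/n$.
The functions $\one_{C_i}-\one_{C_1}$ for $i\ge2$ are $n-1$ independent ties, so Lemma~\ref{lem:count}(b) applies.
\end{proof}

For the upper bound, we divide the remaining cake into blocks.
If every block is acceptable to someone, a matching makes progress.
If some block is acceptable to nobody, it is a safe starting position for the knives.

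\begin{theorem}\label{thm:prop}
For every $n\ge1$, we have $\kp n=n-1$.
The bound is attained by a protocol that makes $O(n^2)$ Robertson--Webb queries and at most $2n-2$ cuts.
\end{theorem}

\begin{proof}
We maintain $m$ remaining agents and a remaining piece $C$ of length $m/n$ that is worth at least $m/n$ to each of them.
Divide $C$ into $m$ consecutive windows of length $1/n$, called \emph{blocks}.
An agent \emph{accepts} a bundle if she values it at least $1/n$.
By the invariant, every remaining agent accepts some block.

Suppose first that every block is accepted by a remaining agent.
For a set $T$ of blocks, let $N(T)$ be the set of remaining agents who accept a block in $T$.
The set of all blocks satisfies $|N(T)|\le|T|$.
Take a minimal nonempty $T$ with this property.
Then $|N(T)|=|T|$.
For $|T|=1$, this is the assumption of the present case, and for $|T|>1$, it follows by deleting a block and using minimality.
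Minimality also gives Hall's condition, so we can assign the blocks of $T$ to distinct agents of $N(T)$ who accept them.
Every other remaining agent values each of these blocks below $1/n$, and the invariant is preserved.

Otherwise, there are two adjacent blocks such that nobody accepts one and somebody accepts the other.
Slide a window from the former toward the latter, using \textsc{MoveLength} with $k=1$ and threshold $1/n$ for every remaining agent.
By continuity, the returned window is worth at most $1/n$ to all of them and exactly $1/n$ to at least one.
Give it to such an agent.
The invariant is again preserved, and what is left of the two blocks forms one new block.

Each knife query serves one agent and occurs only when $m\ge2$.
Hence there are at most $n-1$ of them.
Only the $n-1$ initial block boundaries and the returned knife positions need to be evaluated, which takes $O(n^2)$ queries.
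Finally, regard the bundles as removed one at a time.
Each is a window of what remains and adds at most two cuts, while the last adds none.
Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\begin{corollary}\label{cor:approx}
For $0<\varepsilon\le1/2$, an allocation with at most $2n-2$ cuts and with $v_i(C_i)\ge1/n-\varepsilon$ for all $i$ can be found using $O(n^3\log(1/\varepsilon))$ Robertson--Webb queries and no knife queries.
The number of arithmetic operations is polynomial in $n$ and $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Replace each knife query by a search that maintains two positions $W^-$ and $W^+$ of the window, initially the two blocks.
No remaining agent accepts $W^-$, and some remaining agent $a$ accepts $W^+$.
If $v_a(W^+\setminus W^-)\le\varepsilon$, give $W^-$ to $a$.
This preserves the invariant exactly for the other agents.
Otherwise, use a \textsc{Cut} query to halve $W^+\setminus W^-$ for $a$, and put the leading end of the window at that point.
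Evaluate this window for everyone, and let it replace $W^+$ if it is accepted and $W^-$ if it is not.
Since $W^+\setminus W^-$ only shrinks, each agent halves it at most $\lceil\log_2(1/\varepsilon)\rceil$ times.
Each halving takes $O(n)$ queries, and there are fewer than $n$ searches.

The matching step only needs a nonempty matching in which no unmatched agent accepts a matched block.
One exists by the proof above, and a largest one can be computed in polynomial time \cite[Theorem~1.6]{AS}.
\end{proof}

\section{The Lower Bound for Envy-Freeness}

Let $n\ge4$.
A \emph{solution} of a record is an envy-free allocation whose cuts are known points.
The adversary starts with one class and splits a class only when a solution is about to appear.

Precisely, a knife query that creates points is a \emph{threat} if the record given by the prepared answer has a solution.
At a threat, the adversary splits the charged class if it has at least four members.
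Otherwise it \emph{concedes}, which means that it gives the prepared answer and never splits again.
Every class therefore has at least two members.
A class obtained by $j$ successive splits has \emph{depth} $j$ and at least $\lfloor n/2^j\rfloor$ members.

\subsection{The Structure of Solutions}

Fix a solution $(C_1,\dots,C_n)$ of an actual or prepared record.
For a set $M$ of agents, let $C_M=\bigcup_{i\in M}C_i$, and let $V_M$ be the span of the functions $\one_{C_i}-\one_{C_j}$ with $i,j\in M$.
If $M$ is a class, envy-freeness makes every nonzero element of $V_M$ a tie for its members.

\begin{lemma}\label{lem:latest}
If the solution has date $q$, then $q$ is a knife query, and every bundle of date $q$ belongs to an agent in the class charged with $q$.
\end{lemma}

\begin{proof}
Let $C_i$ have date $q$, and let $j$ be another member of the class of $i$.
The tie $\one_{C_i}-\one_{C_j}$ jumps at every interior endpoint of $C_i$, so it has date $q$.
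Apply Lemma~\ref{lem:adversary}(ii).
\end{proof}

The next lemma says that a class that has been split cannot use newer cuts unless some class starts from scratch.

\begin{lemma}\label{lem:old}
Suppose that a split occurred at query $\tau$, and that every current class contains a nonempty set $Y$ such that $C_Y$ is dated before $\tau$.
If a class $M$ was split at a query $\sigma\ge\tau$, then each member of $M$ values all bundles $C_i$ with $i\in M$ equally, and these bundles are dated before $\sigma$.
\end{lemma}

\begin{proof}
We use downward induction on $\sigma$.
Consider the classes as they stood immediately after $\sigma$.
Each such class $K$ is either current or was split later.
In both cases, each of its members values all its bundles equally.
Moreover, $K$ contains a set $Y$ as in the hypothesis.
Thus
\[
  g_K=|Y|\,\one_{C_K}-|K|\,\one_{C_Y}
\]
is zero or a tie for every member of $K$.

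Let $q$ be the latest date of any of the unions $C_K$, and suppose that $q\ge\sigma$.
An endpoint of date $q$ separates two different unions $C_K$ and $C_{K'}$.
Since the pieces $C_Y$ are older, both $g_K$ and $g_{K'}$ have date $q$.
The class charged with $q$ then contains $K\cup K'$, which is impossible for $q\ge\sigma$.
Hence every $C_K$ is dated before $\sigma$.

Now let $K$ and $K'$ be the two halves of $M$.
All members of $M$ agree on pieces dated before $\sigma$.
They therefore agree on the averages $\alpha=v_i(C_K)/|K|$ and $\alpha'=v_i(C_{K'})/|K'|$.
Members of $K$ receive value $\alpha$, and members of $K'$ receive value $\alpha'$.
Envy-freeness gives $\alpha\ge\alpha'$ and $\alpha'\ge\alpha$.
So each member of $M$ values the bundles of $M$ at most $\alpha$ each and exactly $\alpha$ on average, and hence equally.
The differences of these bundles are ties for both halves.
By Lemma~\ref{lem:count}(a), the differences, and therefore the bundles, are dated before $\sigma$.
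\end{proof}

\begin{lemma}\label{lem:none}
Before the adversary concedes, no actual record has a solution.
\end{lemma}

\begin{proof}
Suppose that a solution first appears after query $q$, and that the adversary has not conceded.
The solution has date $q$, so $q$ is a knife query by Lemma~\ref{lem:latest}.
A split occurred at $q$, since otherwise the adversary would have conceded there.
By Lemma~\ref{lem:latest}, the bundles on both sides of a cut of date $q$ belong to the charged class.
Hence $C_K$ is dated before $q$ for every class $K$.
Lemma~\ref{lem:old} with $\tau=\sigma=q$ shows that all bundles of the charged class are dated before $q$, a contradiction.
\end{proof}

\subsection{Counting the Queries}

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $h=\lfloor\log_2n\rfloor-1$. Then
\[
  \ke n\ \ge\ 2n-3+\sum_{j=2}^{h}\Bigl(\Bigl\lfloor\frac n{2^j}\Bigr\rfloor-2\Bigr)\ \ge\ \frac52n-3\log_2n-1 .
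\]
\end{theorem}

\begin{proof}
The output of the protocol is a solution of the final record.
By Lemma~\ref{lem:none}, the adversary concedes at some point.
The class charged there has at most three members, so its depth is at least $h$.
For $0\le j\le h$, let $\tau_j$ be the first threat whose prepared answer is charged to a class of depth $j$.
These queries exist, they satisfy $\tau_0<\dots<\tau_h$, and a split occurs at $\tau_j$ for $j<h$.
By Lemma~\ref{lem:none}, every solution of the prepared record at $\tau_j$ has date $\tau_j$.

We first count the knife queries up to and including $\tau_1$.
Let $A$ and $B$ be the classes created at $\tau_0$, where $A$ keeps the prepared values.
Let $(X_i)$ and $(C_i)$ be solutions of the prepared records at $\tau_0$ and $\tau_1$, respectively.
Then $v_A(X_i)=1/n$ for all $i$.
Let $W$ be the span of the ties $\one_{X_i}-\one_{X_j}$.

Both classes receive value strictly above $1/n$ in $(C_i)$.
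Indeed, suppose that one class receives exactly $1/n$.
It then values all $n$ bundles equally.
By Lemma~\ref{lem:count}(a), the bundles of the other class are dated before $\tau_0$, and so are $C_A$ and $C_B$.
Lemma~\ref{lem:old} with $\tau=\sigma=\tau_0$ now dates the whole solution before $\tau_0$, a contradiction.

We claim that the sum $W+V_A+V_B$ is direct.
Suppose that $w=g_A+g_B$ with $w\in W$, $g_A\in V_A$, and $g_B\in V_B$.
Then $v_A(g_B)=v_B(g_B)=0$.
So $g_B$ is zero or dated before $\tau_0$, and the two classes agree on its level sets.
Consequently, $A$ values every nonempty level set of $g_B$ at a nonzero height above its length.
The same holds for $g_A$, and hence for $w$, because $g_A$ and $g_B$ have disjoint supports.
But each level set of $w$ is a union of bundles $X_i$, which $A$ values at exactly its length.
Thus $w=0$ and $g_A=g_B=0$.
By Lemma~\ref{lem:count}(b), at least $(n-1)+(|A|-1)+(|B|-1)=2n-3$ knife queries have been made.

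Next fix $2\le j\le h$ and a solution of the prepared record at $\tau_j$.
The charged class was created by a split at some $\sigma$ with $\tau_{j-1}\le\sigma<\tau_j$.
By Lemma~\ref{lem:latest}, one of its bundles has date $\tau_j$.
The hypothesis of Lemma~\ref{lem:old} must therefore fail for $\tau=\tau_{j-1}$.
So there is a class $M$ such that no nonempty union of its bundles is dated before $\tau_{j-1}$.
Every nonzero element of $V_M$ has such a union as a level set, and thus has date in $[\tau_{j-1},\tau_j]$.
The depth of $M$ is at most $j$, so $\dim V_M\ge\lfloor n/2^j\rfloor-1$.
By Lemma~\ref{lem:count}(c), the interval $(\tau_{j-1},\tau_j]$ contains at least $\lfloor n/2^j\rfloor-2$ knife queries.

Summing gives the first inequality.
For the second, use $\lfloor x\rfloor-2>x-3$, $\sum_{j=2}^h n/2^j>n/2-4$, and $h\le\log_2n-1$.
\end{proof}

\section{An Envy-Free Protocol}

The protocol maintains an envy-free allocation in which some bundles are still fractional.
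It replaces them by real bundles one at a time.
A replacement either succeeds or exposes a disagreement, and a disagreement removes the need for one tie.
Hence even a failed knife query is paid for, except in the group that is served last.

Throughout this section, the protocol evaluates every point it uses for every agent.
An agent is \emph{blank} as long as all her answers have satisfied $v_i([0,x])=x$.

\subsection{Realizing Fractional Bundles}

A step function \emph{on} a piece $R$ vanishes outside $R$.
A \emph{template} on $R$ is a step function $\phi$ on $R$ that is positive throughout $R$ and has $\lambda(\phi)=1/n$.
A \emph{trade} is a step function $g$ with $\lambda(g)=0$.
A \emph{dial} for a set $S$ of agents is a trade $d$ with $v_i(d)>0$ for all $i\in S$.

Given finitely many step functions on $R$, divide $R$ into intervals, called \emph{cells}, on which all of them are constant.
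Write $f_P$ for the value of $f$ on the cell $P$.
A bundle $X\subseteq R$ is \emph{$\eta$-close} to $\phi$ if $|\mu(X\cap P)-\phi_P\,\mu(P)|\le\eta$ for every cell $P$ and every $\mu\in\{\lambda,v_1,\dots,v_n\}$.

\begin{lemma}\label{lem:realize}
Let $\phi<1$ be a template on $R$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] A bundle that is $\eta$-close to $\phi$ can be found without knife queries.
\item[(b)] Given a dial $d$ on $R$ for a nonempty set $S$, one knife query suffices to find such a bundle $X$ with $\max_{i\in S}\bigl(v_i(X)-v_i(\phi)\bigr)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide each cell $P$ into $N$ equal intervals, doubling $N$ until each interval $I$ is worth at most $\delta$ to everyone.
This ends by nonatomicity.
Order the intervals by applying Theorem~\ref{thm:steinitz}, with the maximum norm, to the vectors $(v_i(I)-v_i(P)/N)_{i=1}^n$.
For $0\le s\le1$, let $P(s)$ be the initial part of length $s\lambda(P)$ in this order.
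These pieces are nested, and $|v_i(P(s))-s\,v_i(P)|\le(n+1)\delta$.
For small $\delta$, the bundle $\bigcup_PP(\phi_P)$ proves (a).

For (b), let $X^\pm=\bigcup_PP(\phi_P\pm td_P)$.
Choose first $t>0$ and then $\delta$ small enough that $v_i(X^-)<v_i(\phi)<v_i(X^+)$ for all $i\in S$, and that every bundle between $X^-\cap X^+$ and $X^-\cup X^+$ is $\eta$-close to $\phi$.
Divide $X^-\setminus X^+$ and $X^+\setminus X^-$ into intervals $U_1,\dots,U_p$ and $U'_1,\dots,U'_p$ with $\lambda(U_a)=\lambda(U'_a)$.
Starting from $X^-$, exchange $U_a$ for $U'_a$ in order.
Evaluations identify the first exchange after which some $i\in S$ values the bundle at least $v_i(\phi)$.
Let $D$ be the part of the bundle that this exchange leaves in place.
Slide a window of $U_a\cup U'_a$ from $U_a$ toward $U'_a$, with $k=1$ and thresholds $v_i(\phi)-v_i(D)$ for $i\in S$.
The union of $D$ and the returned window is the required bundle.
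\end{proof}

After finding $X$, we can \emph{transport} any of the given functions $f$ to $R\setminus X$, by giving it the value $f_P\,\lambda(P)/\lambda(P\setminus X)$ on $P\setminus X$.
This operation is linear and preserves length and positivity.
The change in each $v_i(f)$ tends to zero with $\eta$, and the transport of $\one_R-\phi$ tends uniformly to $1$ on $R\setminus X$.

Each use of the lemma will have to preserve finitely many strict inequalities between quantities that the protocol already knows.
It can therefore choose a suitable $\eta$ before making the knife query.
We always assume such a choice, and we use the word ``small'' for other parameters in the same sense.

\subsection{Plans}

\begin{definition}
A \emph{plan} consists of disjoint \emph{finished} bundles with complement $R$, a \emph{level} $\theta_i$ for each agent, a list of \emph{jobs} $(S,r,\phi)$, and a \emph{reserve} $(B,\rho)$.
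The sets $S$ and $B$ are disjoint nonempty sets of agents, each $r$ is an integer with $1\le r\le|S|$, and the functions $\phi$ and $\rho$ are templates on $R$.
Some jobs with $r=|S|$ are marked \emph{free}.
We require the following.
\begin{enumerate}
\item[(P1)] $\sum r\phi+|B|\rho=\one_R$, where the sum is over the jobs.
\item[(P2)] The members of a job or of the reserve value its template at their levels, and all other agents value it strictly below theirs.
No agent values a finished bundle above her level.
Members of free jobs and of the reserve value all finished bundles strictly below their levels.
\item[(P3)] For every choice of $r$ agents from each job, the unchosen agents outside $B$ can be matched bijectively to the finished bundles so that each receives her level.
\item[(P4)] Each job and the reserve has a dial on $R$.
\end{enumerate}
If all members of $B$ are blank, their levels are $1/n$, and we waive their strict inequalities and their dial.
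\end{definition}

Thus a job needs $r$ more bundles, and any $r$ of its members may take them.
The \emph{cost} of the plan is $\Phi=\sum r-f\ge0$, where $f$ is the number of free jobs.
When the jobs change slightly, we define $\rho$ by (P1) and reset the levels of $B$ accordingly.

We use two operations that require no knife queries.

\emph{Dividing a job.}
Let $(S,r,\phi)$ have dial $d$.
Suppose that a trade $g$ on $R$ satisfies $v_i(g)\le0$ on $S$, with equality exactly on a set $L$, where $1\le|L|<r$.
For small $\epsilon>0$, the trade $e=g+\epsilon d$ has positive value on $L$ and negative value on $S\setminus L$.
For small $t>0$, replace the job by the free job $(L,|L|,\phi+te)$ and the job $(S\setminus L,r-|L|,\phi)$, which is free if the original was.
Raise the levels of $L$ to their values of the new template.
This gives a plan, since each new choice in (P3) was also an old choice.
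The cost falls by one.

\emph{Dividing the reserve.}
Suppose that a trade $g$ on $R$ has positive value on $L\subset B$ and negative value on $B\setminus L$, where both sets are nonempty.
For small $t>0$, make $L$ the reserve with template $\rho+tg/|L|$, and make $B\setminus L$ a free job with template $\rho-tg/|B\setminus L|$.
Raise their levels accordingly, and use $g$ and $-g$ as dials.
This gives a plan, and $\Phi+|B|$ falls by one.

We call such a trade $g$ a \emph{separator} if $|L|\le|B|/2$.
If $d$ is a dial for $B$, and $e$ is a trade for which the ratios $v_j(e)/v_j(d)$ with $j\in B$ are not all equal, then $\pm(e-cd)$ is a separator for a suitable number $c$ and sign.

\begin{lemma}\label{lem:step}
Given a plan and a job $J$, the protocol can perform a \emph{step} that either finishes one bundle of $J$ or divides some job.
The step makes at most one knife query, and $\Phi$ falls by at least the number of knife queries made.
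\end{lemma}

\begin{proof}
Write $(S_I,r_I,\phi_I)$ for job $I$.
By (P1), we have $\phi_J<1$.
If $J$ is free, obtain $X$ from Lemma~\ref{lem:realize}(a) and tentatively reset $\theta_i=v_i(X)$ for $i\in S_J$.
Otherwise, obtain $X$ from Lemma~\ref{lem:realize}(b).
In both cases, $v_i(X)\le\theta_i$ on $S_J$, with equality on a nonempty set $T$.

Transport all templates and dials to $R\setminus X$.
For each job $I$, add a multiple of its transported dial to its transported template, so that the result $\hat\phi_I$ satisfies
\[
  \max_{i\in S_I}\bigl(v_i(\hat\phi_I)-\theta_i\bigr)=0 .
\]
The required multiple tends to zero with $\eta$.
Let $L_I$ be the set of agents attaining the maximum.
Put $\hat r_J=r_J-1$ and $\hat r_I=r_I$ for $I\ne J$.

Suppose that $|T|\ge r_J$ and $|L_I|\ge\hat r_I$ for every $I$.
Declare $X$ finished, and replace each job $I$ by $(L_I,\hat r_I,\hat\phi_I)$.
The job $J$ is no longer marked free, and it is deleted if $\hat r_J=0$.
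The reserve template defined by (P1) is close to the transport of $\rho$, so (P2) and (P4) hold for small $\eta$.
For (P3), note that any choice of $r_J-1$ agents from $L_J$ misses a member of $T$.
Give her $X$, add her to the choice, and apply the old (P3).
If $J$ was free, there was no knife query and $\Phi$ is unchanged.
Otherwise there was one, and $\Phi$ falls by one.

In the remaining cases, restore the original plan and divide a job.
If $|T|<r_J$, then $J$ is not free, and we divide it using $\one_X-\phi_J$.
If $|L_I|<\hat r_I$, we divide $I$ using $\hat\phi_I-\phi_I$, except that we use $\hat\phi_J-\one_X$ when $I=J$ is free.
In each case, $\Phi$ falls by one.
\end{proof}

Every step decreases $\sum(2r-1)$, so every sequence of steps is finite.

\subsection{Obtaining a Regular Plan}

A plan is \emph{regular} if no agent is blank, it has at least one job, and a single trade is a dial for all jobs and the reserve.
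Steps preserve regularity as long as a job remains, because we can transport the common dial.

\begin{lemma}\label{lem:start}
Using at most $n$ knife queries, the protocol can find either an envy-free allocation or a regular plan with $|B|\le n/2$ and $\Phi+|B|\le n$.
\end{lemma}

\begin{proof}
Call two agents \emph{independent} if their valuations are linearly independent on the trades whose jumps have been evaluated.
We first show how either to finish or to reach a situation in which nobody is blank and two agents are independent.

Cut the cake into $n$ equal intervals.
If everyone is blank, this allocation is envy-free.
If nobody is blank, apply Theorem~\ref{thm:prop} to $n$ copies of agent $1$.
This gives $n$ bundles that she values at $1/n$.
If everyone values them at $1/n$, we are done.
Otherwise, an agent who does not is independent of agent $1$.

Suppose now that some agents are blank and some are not.
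Take the \emph{initial plan}, which has no finished bundles, no jobs, and everyone in the reserve with $\rho=1/n$.
It was valid before the first cut, when everyone was blank.
Whenever some but not all members of $B$ cease to be blank, we \emph{release} them as follows.
Each of them has nonzero value for some trade on $R$ with evaluated jumps.
A generic combination $g$ of these trades has nonzero value for all of them.
It divides $B$ by sign into $B_+$, $B_-$, and the set $B_0$ of agents who are still blank.
We may assume that $B_+\ne\emptyset$.
Give each nonempty set the template $\rho$, and add $tg/|B_+|$ to the template of $B_+$, where $t>0$ is small.
Subtract $tg/|B_-|$ from the template of $B_-$ if this set is nonempty, and otherwise subtract $tg/|B_0|$ from that of $B_0$.
The released agents value all finished bundles and all previous templates at $1/n$, so they strictly prefer their own new templates.
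Hence the nonempty sets among $B_\pm$ become free jobs with dials $\pm g$ and raised levels, and $B_0$ becomes the reserve.
A release reduces $\Phi+|B|$ by at least one.

After the first release, perform steps.
When no job remains, use Lemma~\ref{lem:realize}(a) repeatedly to divide $R$ into $|B|$ bundles whose values are close to those of $\rho$, and regard this as a final step.
If a member of $B$ ceases to be blank during a step, cancel the step and perform a release.
If the final step is not canceled, (P2) and (P3) give an envy-free allocation.
If at some point no blank agent remains, stop.
An agent who was blank after the first cut is then independent of one who was not.
The quantity $\Phi+|B|$ starts at $n$, stays positive, and never increases.
It falls with each knife query, except possibly the last.
So at most $n$ knife queries are made.

It remains to construct a regular plan when nobody is blank and two agents are independent.
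Choose a trade $d$ whose value is positive for these two and nonzero for everyone.
Let $N_+$ be the set of agents for whom it is positive.
Start again with everyone in the reserve.
If $N_+$ is not everyone, divide the reserve using $d$, so that $N_+$ becomes the reserve.
Independence provides a separator for $N_+$, and we divide the reserve using it.
Now $|B|\le n/2$ and $\Phi+|B|\le n$.

The trade $d$ is a dial for the reserve and for the job inside $N_+$.
If there is a job outside $N_+$, it has the dial $-d$, and steps for this job and its descendants are still needed before the plan becomes regular.
We postpone these steps and keep their cost in $\Phi$.
\end{proof}

To accommodate the last sentence of this proof, we adopt the following convention, which is part of the definition of regularity and of the statement of Lemma~\ref{lem:start}.
A regular plan may contain additional \emph{postponed} jobs that do not share the common dial, provided that at least one job does share it.
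The protocol always performs the steps for postponed jobs and their descendants first.
These steps finish no bundle of any other job, and Lemma~\ref{lem:step} charges their knife queries to $\Phi$.

\subsection{Serving the Reserve}

The reserve has no spare cake to absorb errors.
If its members disagree, we reopen one finished bundle.
This provides enough room to separate at most half of them while the others keep their levels.

\begin{lemma}\label{lem:round}
Consider a regular plan with cost $\Phi$ and $|B|=b$.
The protocol can either find an envy-free allocation with at most $\Phi+b-1$ knife queries, or use $q$ knife queries to reach a regular plan whose reserve has at most $b/2$ members and whose cost $\Phi'$ satisfies $q+\Phi'\le\Phi+b+1$.
\end{lemma}

\begin{proof}
Perform steps until only one job $(S,1,\phi)$ is left.
Call this plan $\Pi$.
Since postponed jobs are handled first, $S\cup B$ has a dial $d$.
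Say that $B$ \emph{agrees} on a trade $f$ if $v_j(f)/v_j(d)$ is the same for all $j\in B$.
The next step necessarily finishes a bundle $Z$, and at most $\Phi$ knife queries have then been made.
Let $A\subseteq S$ be the nonempty set of agents who value $Z$ at their levels.
All other agents value $Z$ strictly below theirs.

By (P2) for $\Pi$, the trade $\phi-\rho$ has positive value on $S$ and negative value on $B$.
Before finishing $Z$, fix a small $\epsilon>0$ and form the four templates $\phi\pm\epsilon d$ and $\phi\pm\epsilon(\phi-\rho)$.
For small $\eta$, their transports can be labeled $\psi_{\alpha\beta}$, with $\alpha,\beta\in\{+,-\}$, so that
\begin{equation}\label{eq:signs}
  v_i(\psi_{\alpha\beta}-\one_Z)\ \text{ has sign $\alpha$ for $i\in A$ and sign $\beta$ for $i\in B$.}
\end{equation}

We now try to divide the remaining cake among $B$, in stages $m=b,b-1,\dots,1$.
At stage $m$, a piece $R_m$ of length $m/n$ remains, and we put $\rho_m=\one_{R_m}/m$.
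We maintain three conditions.
\begin{enumerate}
\item[(i)] Members of $B$ value $\rho_m$ and the $b-m$ bundles removed after $Z$ at their levels. All other agents value them strictly below their levels.
\item[(ii)] There are a dial $d_m$ for $A\cup B$ and four templates satisfying \eqref{eq:signs}, all on $R_m$.
\item[(iii)] $B$ agrees on $d_m$ and on the four trades $\psi_{\alpha\beta}-\one_Z$.
\end{enumerate}
For $m=b$, conditions (i) and (ii) hold with $d_b$ the transport of $d$.
If (iii) fails, we obtain a separator on $R_b\cup Z$.
Return to $\Pi$ and divide its reserve.
Then $q\le\Phi$ and $\Phi'\le b$, as required.

At a stage $m\ge2$, apply Lemma~\ref{lem:realize}(b) to $B$ and $\rho_m$ to obtain a bundle $Y$.
Transport the five functions in (ii) to $R_m\setminus Y$.
Test whether $B$ agrees on $\one_Y-\rho_m$ and on the five differences between these functions and their transports.
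If so, then $v_j(Y)=\theta_j$ for every $j\in B$, because this holds for one of them.
Hence stage $m-1$ satisfies (i)--(iii).
If we reach stage $1$, give $R_1$ and the $b-1$ new bundles to the members of $B$.
Together with (P3), this is an envy-free allocation, found with at most $\Phi+b-1$ knife queries.

Suppose that the test fails at stage $m$.
Since $B$ agrees on $d_m$, we obtain a separator $g$ on $R_m$.
Let $L$ be the subset of $B$ on which its value is positive, and put $\ell=|L|\le b/2$.
Go back to stage $u=\max\{m,\ell+1\}\le b$, returning the bundles removed since then.
The separator is also a trade on $R_u$.

By \eqref{eq:signs} and (iii), the segment between $\psi_{++}$ and $\psi_{+-}$ contains a template $\psi_+$ with $v_j(\psi_+)=v_j(Z)$ for all $j\in B$.
Define $\psi_-$ in the same way from $\psi_{-+}$ and $\psi_{--}$.
For small $s>0$, the functions $\psi_\pm-sg$ are templates on $R_u$, and
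\[
  v_i(\psi_--sg)<v_i(Z)<v_i(\psi_+-sg)\qquad(i\in A).
\]
By continuity, some convex combination $\psi$ of $\psi_+$ and $\psi_-$ satisfies
\[
  \max_{i\in A}v_i(\psi-sg-\one_Z)=0
  \qquad\text{and}\qquad
  v_j(\psi)=v_j(Z)\quad(j\in B).
\]
Let $A'$ be the set of agents attaining the maximum.
Return $Z$ to the remaining cake, and for small $t>0$ define
\[
  \phi_1=(1-t)\one_Z+t(\psi-sg),\qquad
  \phi_2=\rho_u+\frac tu(\one_Z-\psi),\qquad
  \rho'=\phi_2+\frac{ts}{\ell}\,g .
\]
These are templates on $R_u\cup Z$.
The new plan has the jobs $(A',1,\phi_1)$ and $(B\setminus L,u-\ell,\phi_2)$, neither of them free, and the reserve $(L,\rho')$.
Only the levels of $L$ change, to $v_j(\rho')$.

The identity $\phi_1+(u-\ell)\phi_2+\ell\rho'=\one_{R_u\cup Z}$ gives (P1).
Members of $A$ value $\phi_1$ at most at their levels, with equality exactly on $A'$.
Members of $B$ value $\phi_2$ at their old levels.
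They value $\rho'$ above those levels if they are in $L$, and below them otherwise.
In particular, the levels of $L$ rise strictly.
Every other comparison with a template is strict at $t=0$, so (P2) holds for small $t$.
For (P3), the $b-u$ unchosen members of $B\setminus L$ take the $b-u$ retained bundles.
The other unchosen agents are matched by (P3) for $\Pi$, since $A'\subseteq S$.
Finally, $d_u$ is a common dial, so the plan is regular.

We have $q\le\Phi+b-m+1$ and $\Phi'=1+u-\ell$.
Since $m\ge2$, we also have $u-m\le\ell-1$.
Thus $q+\Phi'\le\Phi+b+1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge1$, we have $\ke n\le\frac52n+\log_2n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:start}, and then apply Lemma~\ref{lem:round} until an envy-free allocation is found.
Let $b_1,\dots,b_p$ be the successive sizes of the reserve.
Since $1\le b_k\le n/2^k$, we have $p\le\log_2n$.
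The first regular plan has cost at most $n-b_1$.
The total number of knife queries is therefore at most
\[
  n+(n-b_1)+\sum_{k=1}^p(b_k+1)
  \ \le\ 2n+\sum_{k\ge2}\frac n{2^k}+\log_2n
  \ =\ \frac52n+\log_2n .
\]
The protocol uses Lemma~\ref{lem:realize} finitely often, so it also makes finitely many Robertson--Webb queries.
\end{proof}

\section{Conclusion}

For deterministic protocols in the two-knife model of \cite{KRS}, equal-length proportionality requires exactly $n-1$ knife queries, and this number is compatible with the optimal $2n-2$ cuts.
Equal-length envy-freeness requires $5n/2\pm O(\log n)$ knife queries.

We have not determined the lower-order term of $\ke n$.
We also do not know whether equal-length envy-freeness can be achieved in this model with a total number of queries bounded by a function of $n$.

\end{document}
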